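# Oversensitive Reward Models Need Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a reward model discards information, yet it has been observed to produce better policies. We prove that, in the worst case, noisy gradient training cannot do without such a threshold. We consider every advantage rule that is scale-invariant or analytic in the top score, a class that includes REINFORCE, GRPO, DPO, ranks and tail clipping. For each such rule we construct a reward model that scores right answers 1 and wrong answers at most an arbitrarily small $\delta$, but teaches only a spurious feature of our choice. On a simple counting task of size $n$, every architecture and optimizer then needs $2^{\Omega(n)}$ population-gradient steps with inverse-polynomial noise. We also prove superpolynomial bounds for mini-batches. After the same scores are clustered, one GRPO step on a polynomial batch solves the task. For transformations of individual scores we obtain a dichotomy: efficient learning is possible exactly when the transformation discretizes the noise.

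## 1 Introduction

A reward model is *oversensitive* when it gives different scores to responses of equal utility. Viswanathan et al. (2026) identified this property in widely used reward models and found that clustering scores before reinforcement learning reduces reward hacking. Their theory shows that a good threshold improves two pairwise metrics, *discriminative ability* and *specificity*, taken on average. It makes no statement about the trained policy.

There is reason to doubt that discretization is essential. A reward model with perfect discriminative ability already has the right maximizer, and discretizing it adds no information. One might expect a better normalization, a larger network or a stronger optimizer to deliver the same benefit. **We show that none of these can replace a threshold in general, however small the oversensitivity is.**

Consider the task of counting the positions where an $n$-bit prompt agrees with a hidden key. Suppose the right count always scores 1 and every wrong count scores between 0 and 0.01. We show that the wrong scores can be arranged so that training is statistically indistinguishable from training on an unrelated feature, such as the style of the response. This persists for exponentially many noisy population-gradient steps. With the same reward model and the same noise, clustering solves the task in one step.

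For REINFORCE the mechanism is simple. The learnable part of the reward lies in a narrow band of frequencies of the right answer, and deleting that band changes each score only slightly. Normalized and rank-based rules are harder to deceive, because the right answer changes the advantage of every other response in its group. Our main technical result, *spectral masking*, cancels all these interactions exactly. It uses no formula for the rule and applies to any task with a unique right answer per prompt.

## 2 Problem Formulation

### 2.1 Tasks, Advantage Rules, and Learners

**Definitions.** Prompts $x$ are uniform on a finite set $\mathcal X$, and responses lie in a set $\mathcal Y$ of size $K$. A task is a map $h:\mathcal X\to\mathcal Y$. Its utility is $u(x,y)=\mathbf 1[y=h(x)]$, and a policy has value $J(\pi)=\mathbb E_x\,\pi(h(x)\mid x)$.

For $\delta\in(0,\frac12)$, a reward model $r$ is *$\delta$-close* to $h$ if
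$$r(x,h(x))=1,\qquad 0\le r(x,y)\le\delta\quad\text{for }y\ne h(x).$$
In the terms of Viswanathan et al., such a model has perfect discriminative ability and perfect specificity at every tolerance in $[\delta,1-\delta)$. Its only defect is oversensitivity below $\delta$.

In the *counting task*, $\mathcal X=\{\pm1\}^n$, $\mathcal Y=\{0,\dots,n\}$, and $h_w(x)=|\{i:x_i=w_i\}|$ for a hidden key $w\in\{\pm1\}^n$.

**Advantage rules.** Fix a group size $G\ge2$. An *advantage rule* is a function $A$ on $[0,1]^G$ with finitely many real components $A_p$. It describes everything done to a group's scores before they multiply gradients, including post-processing and normalization.

**Learners.** Training has $T$ rounds. In each round the learner chooses a law for the group $Y=(y_1,\dots,y_G)$ given $x$. It also chooses vectors $g_0(x,Y)$ and $g_p(x,Y)$ of any finite dimension. These choices may depend arbitrarily on earlier observations and on internal randomness. A prompt contributes
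$$U=g_0(x,Y)+\sum_p A_p\big(r(x,y_1),\dots,r(x,y_G)\big)\,g_p(x,Y),$$
normalized so that $\|U\|\le1$ whatever the scores are. With $Z$ a fresh standard Gaussian vector:

- a *population learner* observes $\mathbb E\,U+\sigma Z$;
- a *mini-batch learner* observes $U_1+\dots+U_B+LZ$, where the $U_i$ are independent copies of $U$ and $L\ge1$. It uses $N=TB$ prompts in total.

The learner then outputs any policy. It knows the family of tasks, but has no other access to $h$ or $r$.

Taking $g_i\propto\nabla\log\pi_\theta(y_i\mid x)$ gives policy gradient, and $g_0$ can carry a KL penalty. The architecture, optimizer and amount of computation are unrestricted. The mini-batch noise has the form used in private SGD (Abadi et al., 2016) and need not grow with $B$. Some noise is indispensable, since otherwise a learner could read the scores off its gradients and threshold them itself.

### 2.2 Standard advantage rules are threshold-free

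A *$b$-section* of $A$ is a function $s\mapsto A_p(z)$ on $[0,1]$, where each coordinate of $z$ is either $s$ or a constant in $[0,b]$. We call $A$ **threshold-free** if at least one of the following holds.

1. *Scale invariance.* $A(\gamma z)=A(z)$ for all $z$ and all $\gamma\in(0,1]$.
2. *Continuation.* For every $a\in(0,1)$ there is $b\in(0,a)$ such that any polynomial in finitely many $b$-sections that vanishes on $[0,a]$ also vanishes at 1.

The second condition says that sums and products of advantages cannot erase all small scores while retaining the score 1.

**Proposition 2.1.** *If, for each $b<1$, every $b$-section is real-analytic on $(b,1)$ and continuous at 1, then $A$ is threshold-free.*

**Proof.** Take $b=a/2$ and apply the identity theorem. ∎

| Rule | Components | Sections on $(b,1]$ |
|---|---|---|
| REINFORCE, with or without a group baseline | $z_i$, $\;z_i-\bar z$ | affine |
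| GRPO (Shao et al., 2024), with $\epsilon\ge0$ and $0/0=0$ | $(z_i-\bar z)/(\mathrm{std}(z)+\epsilon)$ | analytic |
| Smooth shaping | sigmoid, softmax | analytic |
| DPO labels, ranks, best-of-$G$, median split | functions of the ordering | constant |
| Tail clipping | $z_i$ clipped to order statistics | affine |

Concatenating these rules gives another rule satisfying Proposition 2.1, so one reward model will defeat them all. Scale invariance also covers any clustering whose cut height is a fixed fraction of the group's spread.

By *reward clustering* we mean complete linkage at a fixed height $\Delta$, followed by replacing each score with the rank of its cluster. This is the algorithm of Viswanathan et al. with zero predictive variance.

### 2.3 Threshold-free rules fail where reward clustering succeeds

**Theorem 2.2.** *Fix $G\ge2$ and $\delta\in(0,\frac12)$, and consider the counting task.*

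*(a) Let $A$ be threshold-free and let $M\ge1$ be an integer. There is $c>0$ such that, for all large $n$, there is a random pair $(w,r)$ with $w$ uniform and $r$ $\delta$-close to $h_w$, on which every learner using $A$ satisfies*
$$\mathbb E\,J\le\frac1{\sqrt n}+\begin{cases}\dfrac T\sigma\,e^{-cn}&\text{(population)},\\[8pt] \dfrac NL\big(e^{-cn}+L^{-M}\big)&\text{(mini-batch)}.\end{cases}$$
*If $A$ takes finitely many values, the term $L^{-M}$ can be omitted.*

*(b) Let $\Delta\in(\delta,1-\delta)$ and $\xi\in(0,1)$. For all large $n$, every $w$ and every $\delta$-close $r$, one sign-gradient step of GRPO with reward clustering brings a log-linear policy to $\mathbb E\,J\ge1-\xi$. This holds for a population learner with $\sigma\le n^{-4}$, and for a mini-batch learner with $B=O(LG^2n^6/\xi)$.*

At $\sigma=n^{-4}$ the gap is one step against $2^{\Omega(n)}$. For mini-batches, rules based on rankings need exponentially many prompts already at $L=1$. For every other threshold-free rule, no polynomial number of prompts suffices when $L=n^\gamma$ with any fixed $\gamma>0$, because $M$ is arbitrary.

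For transformations of individual scores we can locate the boundary exactly.

**Theorem 2.3.** *Let $f:[0,1]\to\mathbb R$ be bounded, let $A(z)=(f(z_1),\dots,f(z_G))$, and let $L=n$. The following are equivalent.*

1. *For some $\delta\in(0,\frac12)$, a mini-batch learner using $A$ reaches $\mathbb E\,J\ge0.9$ on the counting task from $\mathrm{poly}(n)$ prompts, for every key and every $\delta$-close reward model.*
2. *For some $\delta\in(0,\frac12)$, the set $f([0,\delta])$ is finite and does not contain $f(1)$.*

We prove Theorem 2.2 in §3 and §4, and Theorem 2.3 in Appendix A.

### 2.4 Related formulations

Several works explain why an accurate reward can teach poorly. Razin et al. (2025) show that low reward variance slows policy gradient. Shang et al. (2026) show that responses with mediocre reward can stall linear softmax policies. Steinbrecher et al. (2026) construct verifiers with equal confusion matrices and opposite outcomes for a log-linear policy, using false positives. Wang (2026) shows that GRPO amplifies small shaping terms when every response in a group fails. These results concern particular updates. Our bound allows any architecture and optimizer, covers a whole class of rules, and uses a reward that never misranks two responses of unequal utility.

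Our tools draw on statistical query lower bounds (Kearns, 1998). Shamir (2018) proved that high-frequency ridge functions are hard for gradient methods. Hiding a signal by bounded label corruption underlies hardness results for Massart noise (Chen et al., 2020; Diakonikolas and Kane, 2022). Label transformations are known to circumvent lower bounds for updates that are linear in the label (Damian et al., 2024). The population bound for plain REINFORCE follows these lines. The new step is exact cancellation for nonlinear functions of a whole group's scores.

We also borrow three techniques. The comparison with a run on uninformative labels follows Abbe and Sandon (2020). The repair of low-order marginals follows Alon et al. (2003) and O'Donnell and Zhao (2018). Comparing Gaussian mixtures through their moments is standard (see Wu and Yang, 2020).

## 3 Hiding the Task via *Spectral Masking*

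This section concerns a single prompt, so a reward model is a table $r:\mathcal Y\to[0,1]$. Give $\mathcal Y$ the structure of an abelian group. A *band* $\Gamma$ is a set of characters that contains the trivial character and is closed under conjugation. A function on $\mathcal Y$ *avoids* $\Gamma$ if it is orthogonal to every $\chi\in\Gamma$.

Let $\omega:\mathcal Y\to\{0,1\}$ be any spurious feature. Given two laws $\nu_0,\nu_1$ on scores, let $P_*$ draw the entries $r(y)\sim\nu_{\omega(y)}$ independently. This law does not involve the right answer.

**Theorem 3.1 (spectral masking).** *Let $A$ be threshold-free, $\delta\in(0,\frac12)$ and $M\ge1$. There are $\beta\in(0,\frac1{8G}]$, $b\in(0,\delta]$, and finitely supported laws $\nu_0,\nu_1$ on $[0,\delta]$ with $\nu_0(0),\nu_1(b)\ge0.99$, such that the following holds.*

*For every $\mathcal Y$, every $\omega$ and every band with $|\Gamma|\le\beta K$, there are laws $(P_v)_{v\in\mathcal Y}$ on tables with two properties.*

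1. *Under $P_v$, we have $r(v)=1$ and $r(y)\le\delta$ for $y\ne v$.*
2. *For every $Y\in\mathcal Y^G$ and every polynomial $q$ of degree at most $M$, the function*
$$v\mapsto\mathbb E_{P_v}\,q\big(A(r(Y))\big)-\mathbb E_{P_*}\,q\big(A(r(Y))\big)$$
*avoids $\Gamma$.*

The constant $\beta$ does not depend on $K$. Oversensitivity can therefore delete any sufficiently small constant fraction of the spectrum.

For the proof, let $\mathcal F$ be the finite family of functions
$$f(z_1,\dots,z_G)=q\big(A(z_{\iota(1)},\dots,z_{\iota(G)})\big),$$
where $q$ is a monomial of degree at most $M$ and $\iota:[G]\to[G]$ is any map. This family contains the constant 1 and is closed under permuting variables.

A *test* is a function $r\mapsto f(r(y_1),\dots,r(y_G))$ with $f\in\mathcal F$ and distinct $y_i$. The maps $\iota$ account for repeated responses, and $K\ge1/\beta\ge G$. It therefore suffices to prove property 2 for tests.

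For finitely supported signed measures, write $f[\mu_1,\dots,\mu_G]=\int f\,d\mu_1\cdots d\mu_G$. A number in a slot stands for the unit mass at that number.

### 3.1 Small scores can imitate the right answer

We first express the score 1 as a signed mixture of laws on small scores. The expression must remain valid when other members of the group are drawn from laws used in earlier such mixtures.

**Proposition 3.2.** *There exist:*

- *a finite set $S\subset[0,\delta]$ containing $0$ and some $b>0$;*
- *laws $\nu_0,\nu_1$ with full support on $S$ and $\nu_0(0),\nu_1(b)\ge0.99$;*
- *finite sets $\mathcal B_1,\dots,\mathcal B_G$ of laws on $S$,*

*with the following property. For $0\le j<G$ and $\alpha=(\kappa_1,\dots,\kappa_j)\in\mathcal B_1\times\dots\times\mathcal B_j$, there are real numbers $\zeta(\alpha,\kappa)$, summing to 1 over $\kappa\in\mathcal B_{j+1}$, such that*
$$f[1,\mu_2,\dots,\mu_G]=\sum_{\kappa\in\mathcal B_{j+1}}\zeta(\alpha,\kappa)\,f[\kappa,\mu_2,\dots,\mu_G]\tag{1}$$
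*for all $f\in\mathcal F$ and all $\mu_2,\dots,\mu_G\in\operatorname{span}\{\nu_0,\nu_1,\kappa_1,\dots,\kappa_j\}$.*

**Proof.** For a list $\mu=(\mu^1,\dots,\mu^{G+1})$ of finitely supported signed measures, define
$$\Psi_\mu(s)=\big(f[s,\mu^{i_2},\dots,\mu^{i_G}]\big)_{f\in\mathcal F,\;i_2,\dots,i_G\in[G+1]}.$$
For $a\in(0,1]$, let $\rho(a)$ be the largest dimension of $\operatorname{span}\Psi_\mu(S)$, over finite sets $S\subset[0,a]$ and lists $\mu$ supported on $S$. The function $\rho$ is integer-valued, nondecreasing, and bounded by the number of coordinates of $\Psi_\mu$.

*Step 1: the rank stabilizes.* We choose $b<a$ with $b\le\delta$ and $\rho(b)=\rho(a)$.

- Under scale invariance, rescaling $S$ and $\mu$ shows that $\rho$ is constant. Take $b=\delta$ and $a=1$.
- Under continuation, let $a$ minimize $\rho$ on $(0,\delta]$, and take the corresponding $b<a$ from the definition. Monotonicity gives $\rho(b)=\rho(a)$.

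Choose a finite $S\subset[0,b]$ that attains $\rho(b)$, and add $0$ and $b$ to it. Call a list $\mu$ on $S$ *good* if $\operatorname{span}\Psi_\mu(S)$ has dimension $\rho(b)$.

*Step 2: good lists reproduce the score 1.* Let $\mu$ be good. Then $\Psi_\mu(s)\in\operatorname{span}\Psi_\mu(S)$ for every $s\in[0,a]$, since otherwise $S\cup\{s\}$ would give a rank above $\rho(a)$. We claim that
$$\Psi_\mu(1)\in\operatorname{span}\Psi_\mu(S).\tag{2}$$
This is immediate when $a=1$. Under continuation, let $\ell$ be any linear functional vanishing on $\Psi_\mu(S)$. The function $\ell\circ\Psi_\mu$ is a polynomial in finitely many $b$-sections, and it vanishes on $[0,a]$. Hence it vanishes at 1, which proves (2).

*Step 3: all required lists can be made good.* Some minor $D(\mu)$ of order $\rho(b)$ of the matrix $(\Psi_\mu(s))_{s\in S}$ is a nonzero polynomial in the masses of $\mu$. It is homogeneous in each $\mu^i$ separately, because the entries of any one row have the same multidegree.

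Treat $\nu_0,\nu_1$ as variable vectors in $\mathbb R^S$, and let each $\mathcal B_j$ consist of $|S|$ further variable vectors. The polynomial
$$\prod_{j=1}^G\det\mathcal B_j\;\cdot\prod_{\kappa_1\in\mathcal B_1,\dots,\kappa_{G-1}\in\mathcal B_{G-1}}D(\nu_0,\nu_1,\kappa_1,\dots,\kappa_{G-1})$$
is nonzero and homogeneous in each vector. It cannot vanish on a nonempty relatively open subset of the product of probability simplices, since it would then vanish on an open cone. We can therefore choose fully supported laws at which it is nonzero and $\nu_0(0),\nu_1(b)\ge0.99$.

Given $\alpha$, extend $(\nu_0,\nu_1,\alpha)$ to a good list using the remaining sets among $\mathcal B_1,\dots,\mathcal B_{G-1}$. By (2), some signed measure on $S$ reproduces the score 1 against that list. Expanding this measure in the basis $\mathcal B_{j+1}$ and using multilinearity gives (1). Taking $f=1$ and $\mu_i=\nu_0$ shows that the coefficients sum to 1. ∎

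### 3.2 The interactions cancel exactly after $G$ corrections

Assume that $|\Gamma|\le\beta K$ with $\beta\le1/(8G)$. Below, $t=(t_1,\dots,t_j)$ is an ordered tuple of distinct responses, and $t^-$ is $t$ without its last entry.

**Proposition 3.3.** *For every $t$ of length $1\le j\le G$ there is a real function $\psi_t$ that avoids $\Gamma$, equals 1 at $t_j$, and vanishes on $t^-$. These functions can be chosen so that the weights*
$$c_\varnothing(v)=1,\qquad c_t(v)=c_{t^-}(t_j)\,\psi_t(v)\,\mathbf 1[v\notin t]$$
*satisfy $\sum_{|t|=j}c_t(v)^2\le(4G\beta)^j$ for every $v$.*

**Proof.** The orthogonal projection onto the span of $\Gamma$ is the real matrix $\Pi(v,y)=K^{-1}\sum_{\chi\in\Gamma}\chi(v-y)$. Its entries have absolute value at most $\beta$. Its principal submatrix $\Pi_t$ therefore has norm at most $G\beta\le1/8$.

Let $d=(I-\Pi_t)^{-1}e_j$, extended by zero outside $t$, so that $\|d\|\le2$. Put $\psi_t=d-\Pi d$. This function avoids $\Gamma$ and has the required values on $t$. Moreover,
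$$\sum_{v\notin t}\psi_t(v)^2\le\|\Pi d\|^2=d^\top\Pi d\le4G\beta .$$
Hence $V_j=\sum_{|t|=j}\sum_vc_t(v)^2$ satisfies $V_j\le4G\beta\,V_{j-1}$, with $V_0=K$. The construction commutes with translations of $\mathcal Y$. Thus $\sum_{|t|=j}c_t(v)^2$ does not depend on $v$, and it equals $V_j/K$. ∎

For $\alpha=(\kappa_1,\dots,\kappa_j)$, put $\zeta_\alpha=\prod_{i\le j}\zeta\big((\kappa_1,\dots,\kappa_{i-1}),\kappa_i\big)$. Define signed measures on tables by
$$Q_t=\sum_{\alpha\in\mathcal B_1\times\dots\times\mathcal B_j}\zeta_\alpha\;\bigotimes_{i=1}^j\big(\kappa_i-\nu_{\omega(t_i)}\big)\otimes\bigotimes_{y\notin t}\nu_{\omega(y)},$$
where the $i$th factor governs $r(t_i)$. Thus $Q_\varnothing=P_*$. Set $Q_t=0$ for $|t|=G+1$.

For $v\notin t$, let $Q_t^v$ be $Q_t$ with the factor at $v$ replaced by the unit mass at 1. Write $Q\equiv Q'$ if two signed measures integrate every test equally.

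**Proposition 3.4.** *The signed measure $\widetilde P_v=\sum_{|t|\le G,\;v\notin t}c_t(v)\,Q_t^v$ satisfies*
$$\widetilde P_v\equiv P_*+\sum_{j=1}^G\sum_{|t|=j}c_{t^-}(t_j)\,\psi_t(v)\,Q_t.\tag{3}$$

**Proof.** We first show that
$$Q_t^v\equiv Q_t+Q_{(t,v)}.\tag{4}$$
Fix a test. There are three cases.

- If the test omits some $t_i$, all three integrals vanish, because $\kappa_i-\nu_{\omega(t_i)}$ has total mass zero.
- If it omits $v$, the first two integrals agree and the third vanishes. When $|t|=G$, one of these first two cases must occur.
- Otherwise $|t|<G$ and the test involves $v$. For each $\alpha$, equation (1) replaces the unit mass at 1 by $\nu_{\omega(v)}+\sum_\kappa\zeta(\alpha,\kappa)(\kappa-\nu_{\omega(v)})$. This gives (4).

Now substitute (4) into $\widetilde P_v$. The coefficient of $Q_\varnothing$ is 1. For $t$ of length $1\le j\le G$, the coefficient of $Q_t$ is $c_t(v)$ if $v\notin t$, is $c_{t^-}(t_j)$ if $v=t_j$, and is zero if $v\in t^-$. In each case it equals $c_{t^-}(t_j)\psi_t(v)$. ∎

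The right side of (3) depends on $v$ only through the functions $\psi_t$, which avoid $\Gamma$. So $\widetilde P_v$ has both properties in Theorem 3.1, but it may have negative mass.

### 3.3 The corrections are realized by a probability distribution

**Proof of Theorem 3.1.** Fix $v$. We work on $S^{\mathcal Y\setminus\{v\}}$ with the product law $\nu=\bigotimes_{y\ne v}\nu_{\omega(y)}$. Let $\nu_{\min}>0$ be the smallest mass of $\nu_0$ and $\nu_1$.

The density of $\widetilde P_v$ with respect to $\nu$ is $1+F$, where
$$F=\sum_{1\le|t|\le G,\;v\notin t}c_t(v)F_t,\qquad F_t=\sum_\alpha\zeta_\alpha\prod_{i=1}^{|t|}\Big(\frac{\kappa_i(r(t_i))}{\nu_{\omega(t_i)}(r(t_i))}-1\Big).$$
Each $|F_t|$ is bounded by a constant $C_0$ that depends only on the objects of Proposition 3.2. Every factor has mean zero. Hence $\mathbb E F=0$, and $F_t$ is orthogonal to $F_{t'}$ unless $t'$ is a reordering of $t$. By Cauchy–Schwarz and Proposition 3.3,
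$$\|F\|_2^2\le G!\,C_0^2\sum_{j\ge1}(4G\beta)^j\le8G\cdot G!\,C_0^2\,\beta .$$

Let $\mathcal H$ be the span of the functions that depend on at most $G$ coordinates. We use hypercontractivity for finite product spaces (O'Donnell, 2014, Theorem 10.21). It states that every $H\in\mathcal H$ satisfies
$$\|H\|_4\le\big(\sqrt3\,\nu_{\min}^{-1/4}\big)^G\|H\|_2 .$$
Hölder's inequality $\|H\|_2\le\|H\|_1^{1/3}\|H\|_4^{2/3}$ then gives $\|H\|_2\le C_1\|H\|_1$, where $C_1=(3\nu_{\min}^{-1/2})^G$.

Choose $\beta\le1/(8G)$ so small that $8G\cdot G!\,C_0^2C_1^2\,\beta\le1$. This choice depends only on $A,\delta,M$. Then
$$|\mathbb E[FH]|\le\|F\|_2\|H\|_2\le\|H\|_1\qquad(H\in\mathcal H).$$
By Hahn–Banach, this functional extends to $L^1(\nu)$ with norm at most 1. So there is $F'$ with $|F'|\le1$ and $\mathbb E[F'H]=\mathbb E[FH]$ for all $H\in\mathcal H$. Taking $H=1$ shows that $1+F'$ is a probability density.

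Let $P_v$ set $r(v)=1$ and draw the other scores from $(1+F')\nu$. Once $r(v)$ is fixed, every test belongs to $\mathcal H$. Therefore $P_v\equiv\widetilde P_v$, and (3) completes the proof. ∎

## 4 Consequences for Training

### 4.1 A masked reward model teaches only the spurious feature

Let $h$ be drawn from any distribution over tasks. For a character $\chi$, let $\lambda(\chi)$ be the least number such that
$$\mathbb E_h\big|\mathbb E_x[g(x)\chi(h(x))]\big|^2\le\lambda(\chi)^2\,\mathbb E_x|g(x)|^2\qquad\text{for all }g:\mathcal X\to\mathbb C.$$
It measures how visible this frequency is to a learner that does not know $h$.

Fix a feature $\omega:\mathcal X\times\mathcal Y\to\{0,1\}$ and a band with $|\Gamma|\le\beta K$. Given $h$, draw the tables $r(x,\cdot)$ independently, each from the law $P_{h(x)}$ that Theorem 3.1 provides for $\omega(x,\cdot)$. They are drawn once, before training, so $r$ is a deterministic $\delta$-close reward model.

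The *spurious reward* $r_*$ instead draws a fresh table from $P_*$ at every visit to a prompt. It is independent of $h$, and each of its scores equals $b\,\omega(x,y)$ with probability at least 0.99.

**Theorem 4.1.** *Put $\varepsilon^2=|\mathcal X|^{-1}+\sum_{\chi\notin\Gamma}\lambda(\chi)^2$. For any learner using $A$, the total variation distance between its entire run on $r$ and its entire run on $r_*$ satisfies*
$$\mathbb E_{h,r}\,\mathrm{TV}\le\begin{cases}T\varepsilon/\sigma&\text{(population)},\\ (N/L)(\varepsilon+L^{-M})&\text{(mini-batch)}.\end{cases}$$
*If $A$ takes at most $M$ values, the term $L^{-M}$ can be omitted.*

**Proof.** *Step 1: low moments nearly agree.* Fix the learner's choices for one round. Let $U$ and $U_*$ be a prompt's contribution under $r$ and $r_*$. For fixed $(h,r)$, put $D_m=\mathbb E\,U^{\otimes m}-\mathbb E\,U_*^{\otimes m}$, measured in the Euclidean tensor norm. We claim that
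$$\mathbb E_{h,r}\|D_m\|^2\le\varepsilon^2\qquad(1\le m\le M).\tag{5}$$

Let $\Phi(x,v)$ be the mean of $U^{\otimes m}$ at prompt $x$ when the table has law $P_v$. Let $\Phi_*(x)$ be the corresponding mean under $P_*$. The entries of $U^{\otimes m}$ are polynomials of degree at most $m$ in $A$, so Theorem 3.1 gives
$$\Phi(x,v)-\Phi_*(x)=\sum_{\chi\notin\Gamma}\Phi_\chi(x)\,\chi(v).$$
Since $\Gamma$ contains the trivial character, these $\Phi_\chi(x)$ are Fourier coefficients of $\Phi(x,\cdot)$ itself. As $\|\Phi\|\le1$, Parseval's identity gives $\sum_{\chi\notin\Gamma}\|\Phi_\chi(x)\|^2\le1$.

We apply the triangle inequality, the definition of $\lambda$ in each coordinate, and Cauchy–Schwarz:
$$\Big(\mathbb E_h\big\|\mathbb E[D_m\mid h]\big\|^2\Big)^{1/2}\le\sum_{\chi\notin\Gamma}\lambda(\chi)\big(\mathbb E_x\|\Phi_\chi\|^2\big)^{1/2}\le\Big(\sum_{\chi\notin\Gamma}\lambda(\chi)^2\Big)^{1/2}.$$
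Given $h$, the tensor $\mathbb E\,U^{\otimes m}$ is an average of $|\mathcal X|$ independent tensors of norm at most 1. Its variance is thus at most $|\mathcal X|^{-1}$, which proves (5).

If $A$ takes at most $M$ values, interpolation writes every function of $A$ as a polynomial of degree at most $M$. In that case (5) holds for all $m$.

*Step 2: one observation.* Two population observations are Gaussians whose means differ by $D_1$. Their distance is at most $\|D_1\|/\sigma$, which has expectation at most $\varepsilon/\sigma$.

For mini-batches, let $\ell_u$ be the density of $u+LZ$ relative to $LZ$. Under the latter law, $\mathbb E[\ell_u\ell_{u'}]=e^{\langle u,u'\rangle/L^2}$. Bounding the $L^1$ distance by the $L^2$ distance and expanding the exponential gives
$$\mathrm{TV}(U+LZ,\,U_*+LZ)\le\frac12\Big(\sum_{m\ge1}\frac{\|D_m\|^2}{m!\,L^{2m}}\Big)^{1/2}.$$
Use (5) for $m\le M$ and $\|D_m\|\le2$ for $m>M$. By Jensen's inequality, the expected distance is at most
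$$\frac1{2L}\Big((e-1)\varepsilon^2+4(e-2)L^{-2M}\Big)^{1/2}\le\frac{\varepsilon+L^{-M}}L .$$
The second term is absent if (5) holds for all $m$. Now replace the $B$ summands of the batch one at a time. Adding an independent vector cannot increase total variation, so the bound for a batch is $B$ times as large.

*Step 3: the whole run.* Couple the two runs until they first differ. Their distance is at most the sum, over rounds, of the expected one-round distance at the history of the run on $r_*$. That history is independent of $(h,r)$. We may therefore condition on it and apply Step 2. ∎

### 4.2 Masking makes the counting task exponentially hard

**Proof of Theorem 2.2(a).** If $A$ takes finitely many values, first increase $M$ to at least their number. Identify $\mathcal Y$ with $\mathbb Z_K$, where $K=n+1$. Its characters are $\chi_\vartheta(v)=e^{\mathrm i\vartheta v}$ with $\vartheta\in\frac{2\pi}K\mathbb Z$, and
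$$\chi_\vartheta(h_w(x))=e^{\mathrm i\vartheta n/2}\prod_{i=1}^n\Big(\cos\tfrac\vartheta2+\mathrm i\,x_iw_i\sin\tfrac\vartheta2\Big).$$
Expanding the product and applying Parseval's identity in $w$ gives
$$\lambda(\chi_\vartheta)^2\le\max\big(\cos^2\tfrac\vartheta2,\;\sin^2\tfrac\vartheta2\big)^n .$$

Let $\Gamma$ consist of the frequencies within distance $\beta$ of $\pi\mathbb Z$. Then $|\Gamma|\le2\beta K/\pi+2\le\beta K$ for large $n$. Outside $\Gamma$ we have $\lambda^2\le\cos^{2n}(\beta/2)\le e^{-\beta^2n/4}$. Hence
$$\varepsilon^2\le2^{-n}+(n+1)e^{-\beta^2n/4}\le e^{-2cn}$$
for $c=\beta^2/10$ and all large $n$.

The policy trained on $r_*$ is independent of $w$. For each $x$, the answer $h_w(x)$ is binomial, so this policy has expected value at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le1/\sqrt n$. Since $0\le J\le1$, Theorem 4.1 gives the result. ∎

**Remark 4.2 (constant pass rates).** A separation remains when the initial pass rate does not vanish. Let a prompt consist of $k$ strings in $\{\pm1\}^n$. Let the answer in $\{\pm1\}^k$ copy one hidden position of each string with a hidden sign, all chosen uniformly.

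A character of degree $j$ then has $\lambda^2\le n^{-j}$ by Bessel's inequality. The characters of degree below $k/3$ form a band of density at most $e^{-k/18}$, which is below $\beta$ for a large constant $k$. By Theorem 4.1, a population learner needs $\Omega(\sigma n^{k/6})$ rounds to exceed the chance level $2^{-k}$ by a constant. After thresholding, the correlation $\mathbb E[u\,y_jx_{j,i}]$ under the uniform policy is $\pm2^{-k}$ at the hidden positions and zero elsewhere. One round with $\sigma=1/n$ therefore identifies the task with high probability.

### 4.3 Reward clustering learns the same task in one step

**Proof of Theorem 2.2(b).** Wrong scores differ from each other by at most $\delta<\Delta$, and from 1 by more than $\Delta$. Clustering therefore recovers the utility classes in every group.

Suppose $m$ of the $G$ responses are right. After standardization, their advantages sum to $\sqrt{m(G-m)}$. The advantages of the wrong responses are equal and sum to the negative of this number.

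Put $\tilde y=2y-n$, so that the right answer has $\tilde y=\langle w,x\rangle$. Use the policy
$$\pi_\theta(y\mid x)\propto e^{\langle\theta,\phi(x,y)\rangle},\qquad\phi(x,y)=\big(\tilde y\,x,\;-\tilde y^2/2\big)\in\mathbb R^{K},$$
initialized at $\theta=0$. For $n\ge3$ we have $\|\phi\|\le n^2$. For any scores, $\sum_iA_i=0$ and $\sum_i|A_i|\le G$. The normalized GRPO gradient is therefore
$$U=\frac1{Gn^2}\sum_iA_i\,\phi(x,y_i),\qquad\|U\|\le1.$$

Let $\bar\phi(x)$ be the uniform average of $\phi(x,\cdot)$. Conditioning on which responses are right gives
$$\mathbb E\Big[\sum_iA_i\phi(x,y_i)\,\Big|\,x\Big]=\gamma\big(\phi(x,h_w(x))-\bar\phi(x)\big),\qquad\gamma=\frac K{K-1}\,\mathbb E\sqrt{m(G-m)} .$$
The event that $y_1$ is right and $y_2$ is wrong shows that $\gamma\ge1/K$. For uniform $y$ we have $\mathbb E\,\tilde y=0$ and $\mathbb E\,\tilde y^2=n(n+2)/3$. Hence
$$\mathbb E\,U=\frac\gamma{Gn^2}\Big(w,\;\frac{n(n-1)}6\Big).$$
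Its sign vector is $(w,1)$, and every coordinate has magnitude at least $\tau=1/(Gn^2K)$.

We apply Markov's inequality to the squared norm of the observation error. The probability that any observed sign is wrong is at most
$$\frac{\sigma^2K}{\tau^2}\quad\text{(population)},\qquad\frac{B+L^2K}{B^2\tau^2}\quad\text{(mini-batch)}.$$
The first bound is at most $\xi/2$ for $\sigma\le n^{-4}$ and large $n$. The second is at most $\xi/2$ for $B=\lceil4L/(\xi\tau^2)\rceil$.

When all signs are right, a sign-gradient step of size $2/\xi$ gives
$$\pi_\theta(y\mid x)\propto\exp\big(-4(y-h_w(x))^2/\xi\big).$$
This policy errs with probability at most $2\sum_{j\ge1}e^{-4j/\xi}\le\xi/2$. Therefore $\mathbb E\,J\ge1-\xi$. ∎

## 5 Limitations

Our results have three main limitations. First, they are worst-case and asymptotic. The reward model is built for a given rule, the group size is fixed, and Proposition 3.2 gives no explicit value of $c$. We run no experiments and do not claim that trained reward models have this structure.

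Second, the learner uses fresh prompts, evaluates one noisy gradient per batch, and starts without knowledge of the key. Repeated search on one prompt falls outside the model. For mini-batches with polynomial noise, our exponential bound requires a finite-valued rule, and the general bound is superpolynomial.

Third, the characterization is complete only for transformations of individual scores. For group rules, we do not show that every rule with a threshold succeeds. Our guarantee for clustering uses a gap between the utility classes.

## 6 Conclusion

Arbitrarily small differences among equally wrong responses can hide a task from gradient training and substitute a spurious objective. Normalizing, ranking and smoothly reshaping the scores all remain vulnerable, whatever network is trained. A cut at an absolute scale removes the obstruction, whereas a cut proportional to the group's spread does not. A reward model's specificity at a tolerance therefore gives no guarantee for training unless the advantage rule also enforces a threshold.

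## A Proof of Theorem 2.3 (A score transformation succeeds exactly when it discretizes)

Suppose condition 2 fails. Then for every $a\in(0,1)$, the set $f([0,a])$ is infinite or contains $f(1)$. Every section of $A$ is $f$ or a constant, so a polynomial in sections has the form $q\circ f$ with $q$ univariate. If $q\circ f$ vanishes on $[0,a]$, then either $q$ has infinitely many roots or $f(1)$ is one of its roots. In both cases $q(f(1))=0$, so $A$ is threshold-free. For any $\delta$ and any budget $N\le n^C$, Theorem 2.2(a) with $M>C$ gives $\mathbb E\,J=o(1)$. Thus condition 1 fails.

Suppose condition 2 holds. Choose a polynomial $q$ that vanishes on $f([0,\delta])$ and equals 1 at $f(1)$. Then $q(f(r))=u$ for every $\delta$-close $r$.

Use $B=1$, a uniform response $y=y_1$, and
$$U=\frac1R\big(f(r(x,y)),\;\phi(x,y)\big),\qquad R=n^2+\sup|f|,$$
with $\phi$ as in §4.3. After rescaling, each round reveals $f(r(x,y))+LRZ_0$ and $\phi(x,y)+LRZ'$, where $Z_0$ and $Z'$ are independent standard Gaussians.

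Define
$$\tilde q=\sum_{j\ge0}\frac{(-L^2R^2/2)^j}{j!}\,q^{(2j)}.$$
This finite sum inverts Gaussian smoothing: $\mathbb E\,\tilde q(s+LRZ_0)=q(s)$. Therefore the observable vector
$$\tilde q\big(f(r(x,y))+LRZ_0\big)\,\big(\phi(x,y)+LRZ'\big)$$
has mean $\mathbb E[u\phi]=K^{-1}(w,-n/2)$. Its variance is polynomial in $n$, because $q$ has fixed degree. By Chebyshev's inequality, averaging polynomially many rounds and taking signs recovers $w$ with probability at least 0.9. The learner then outputs the corresponding counting rule, which proves condition 1. ∎
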